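# Limited-Memory Hybrid and Shrinking Tseng Algorithms with Meir–Keeler Contractions: A Sharp Condition on the Number of Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**: Let $F$ be monotone and Lipschitz continuous and $G$ maximal monotone on a real Hilbert space, with $\Omega=(F+G)^{-1}(0)\neq\emptyset$, and let $f$ be a Meir–Keeler contraction. The multi-step inertial algorithms of Wang, Yuan and Jiang find the fixed point of $P_\Omega f$ by projecting $f(x_n)$ onto an intersection of $n$ half-spaces. We determine how many of these are needed. Our hybrid algorithm keeps the current cut and the last $m_n$ stored half-spaces, and projects a running average of the points $f(x_n)$ with weights $\beta_n\in(0,1]$. For nonincreasing $\beta_n$ and nondecreasing $m_n$, in an infinite-dimensional space, it converges strongly for all such data if and only if $\sum\beta_n=\infty$ and $\beta_n/m_n\to0$. Sufficiency holds in every Hilbert space. Thus the original iteration tolerates a memory that grows arbitrarily slowly, whereas a bounded window can fail for arbitrarily small contraction constants. We also give a restarted shrinking algorithm, and a self-adaptive algorithm that projects in closed form onto two half-spaces.

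**Keywords:** variational inclusion problem; Meir–Keeler contractions; hybrid projection method; shrinking projection method; limited memory; multi-step inertial method

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

### 1.1. Variational Inclusion Problem

Let $H$ be a real Hilbert space, $F:H\to H$ a monotone Lipschitz mapping and $G:H\to2^H$ a maximal monotone mapping. We study the problem

$$\text{find } x\in H \text{ with } 0\in Fx+Gx, \tag{1}$$

whose solution set is denoted by $\Omega$. In 2000, Tseng [1] added a correction step to forward–backward splitting and obtained a weakly convergent method (Algorithm 1).

> **Algorithm 1:** Tseng's algorithm.
>
> $y_n=(I+\gamma_nG)^{-1}(x_n-\gamma_nFx_n),\qquad x_{n+1}=y_n-\gamma_n(Fy_n-Fx_n).$

A Tseng step also produces a half-space $C_n\supset\Omega$, which we call the *cut*. Strong convergence can be forced by combining the cut with the hybrid projection of Haugazeau [2], developed further in [3–5]. In 2020, Tan, Zhou and Qin [6] did this for inertial Tseng steps (Algorithm 2).

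> **Algorithm 2:** Hybrid projection with a fixed anchor.
>
> $Q_n=\{u:\langle x_0-x_n,u-x_n\rangle\le0\},\qquad x_{n+1}=P_{C_n\cap Q_n}x_0.$

Only two half-spaces occur, so the projection is explicit. The same device, still with a fixed anchor $x_0$, is used in recent work such as [7].

### 1.2. Fixed Point Problem

A more flexible way to select a solution is to ask for the fixed point $x^*$ of $P_\Omega f$, where $f$ is a contraction [8] or a Meir–Keeler contraction [9,10]. In 2012, Kimura and Nakajo [11] used the moving anchor $f(x_n)$ in the shrinking projection method of [12]. In 2017, Yao et al. [13] treated pseudocontractive mappings in this way. In 2021, Wang, Yuan and Jiang [14] proved that both iterations in Algorithm 3 converge strongly to $x^*$, with cuts computed from multi-step inertial Tseng steps.

> **Algorithm 3:** Hybrid and shrinking projection with a moving anchor.
>
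> $Q_1=H,\qquad Q_n=\{u:\langle f(x_{n-1})-x_n,u-x_n\rangle\le0\}\quad(n\ge2),$
>
> $x_{n+1}=P_{C_n\cap Q_1\cap\dots\cap Q_n}f(x_n)\qquad\text{or}\qquad x_{n+1}=P_{C_1\cap\dots\cap C_n}f(x_n).$

Here step $n$ is a quadratic program with $n$ constraints. The proofs in [11,13,14] rest on the Mosco convergence of nested sets, so they do not allow constraints to be discarded.

Other methods select a solution with bounded storage. Beck and Sabach [15] use two half-spaces, but treat a strongly convex objective, which they minimize exactly at each step. Viscosity and outer approximation methods [10,16,17] give the selecting operator a prescribed vanishing weight. To our knowledge, it has not been determined whether the constraints in Algorithm 3 can be discarded.

We answer this question under the assumptions of [14], including arbitrary bounded multi-step inertia.

- Any window of $m_n\to\infty$ stored half-spaces suffices. A single stored half-space suffices if the anchor is averaged with vanishing, nonsummable weights (Theorem 1). A corresponding result holds for the shrinking method (Theorem 2).
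- A bounded window with weights bounded away from zero can fail (Theorem 3). For monotone parameter sequences in infinite dimension, this gives an exact criterion for the hybrid method (Corollary 1).
- The weights can be chosen from the iterates, giving a closed-form method with two half-spaces (Theorem 4).

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $t_+=\max\{t,0\}$.

**Definition 1** ([9]). *A mapping $f:H\to H$ is a Meir–Keeler contraction if for each $\epsilon>0$ there is $\delta>0$ such that $\|f(x)-f(y)\|<\epsilon$ whenever $\|x-y\|<\epsilon+\delta$. It is a $\rho$-contraction if it is Lipschitz continuous with constant $\rho<1$.*

Every $\rho$-contraction is a Meir–Keeler contraction, and every Meir–Keeler contraction is nonexpansive.

**Lemma 1** ([9,10]). *A Meir–Keeler contraction $f:H\to H$ has a unique fixed point. For each $\epsilon>0$ there is $\rho\in(0,1)$ such that $\|f(x)-f(y)\|\le\rho\|x-y\|$ whenever $\|x-y\|\ge\epsilon$.*

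For such an $f$, put

$$\omega(t)=\sup\{\|f(x)-f(y)\|:\|x-y\|\le t\},\qquad \kappa(t)=t-\omega(t)\qquad(t\ge0).$$

**Lemma 2.** *We have $\omega(t)\le\omega(t+t')\le\omega(t)+t'$ for $t,t'\ge0$. The function $\kappa$ is nondecreasing, $\kappa(t)>0$ for $t>0$, and $\kappa(t)\to\infty$ as $t\to\infty$.*

**Proof.** Split a segment of length at most $t+t'$ into pieces of lengths at most $t$ and $t'$, and use nonexpansiveness on the second piece. This gives the inequalities and the monotonicity of $\kappa$. Lemma 1 gives $\omega(t)\le\max\{\epsilon,\rho t\}$. The choices $\epsilon=t/2$ and $\epsilon=1$ prove the last two claims. $\square$

**Lemma 3** ([18]). *Let $D\subset H$ be nonempty, closed and convex. Then $P_D$ is nonexpansive, and a point $q\in D$ equals $P_Dx$ if and only if $\langle x-q,u-q\rangle\le0$ for all $u\in D$. Moreover,*

$$\|x-u\|^2\ge\|x-P_Dx\|^2+\|u-P_Dx\|^2\qquad(u\in D).$$

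**Lemma 4** ([18,19]).

*(i) If $F:H\to H$ is monotone and continuous and $G$ is maximal monotone, then $F+G$ is maximal monotone. Its zero set is closed and convex, and it contains $q$ whenever $y_n\rightharpoonup q$, $v_n\to0$ and $v_n\in(F+G)y_n$.*

*(ii) Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone mapping.*

*(iii) (Kirszbraun–Valentine.) A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.*

## 3. Algorithms

We make the same assumptions as in [14].

(A1) $F:H\to H$ is monotone and $L$-Lipschitz continuous, with $L>0$.

(A2) $G:H\to2^H$ is maximal monotone.

(A3) $f:H\to H$ is a Meir–Keeler contraction.

(A4) $\Omega=(F+G)^{-1}(0)\ne\emptyset$.

The mapping $P_\Omega f$ is then a Meir–Keeler contraction. Its fixed point is denoted by $x^*$.

Choose $x_0,x_1\in H$, $\gamma_1>0$, $\mu\in(0,1)$, an integer $s\ge1$, bounded real sequences $\{\alpha_{i,n}\}$ for $1\le i\le s$, and $\varepsilon_n\ge0$ with $\varepsilon_n\to0$. Both algorithms use the cut of [14]:

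$$\begin{aligned}
w_n&=x_n+\sum_{i=1}^{\min\{s,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i}),\\
y_n&=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\qquad z_n=y_n-\gamma_n(Fy_n-Fw_n),\\
\gamma_{n+1}&=\min\Big\{\gamma_n,\frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|}\Big\},\qquad \mu_n=\frac{\mu\gamma_n}{\gamma_{n+1}},\\
C_n&=\{u:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu_n^2)\|w_n-y_n\|^2+\varepsilon_n\}.
\end{aligned}\tag{2}$$

The quotient in the step-size rule is read as $+\infty$ when $Fw_n=Fy_n$.

> **Algorithm 4:** Limited-memory hybrid Tseng algorithm.
>
> **Initialization:** Set $a_0=f(x_1)$ and $Q_1=H$. Choose weights $\beta_n\in(0,1]$ and integers $m_n\ge1$.
>
> **Iterative step:** For $n\ge1$, compute $C_n$ by (2), and set
>
> $$\begin{aligned}a_n&=(1-\beta_n)a_{n-1}+\beta_nf(x_n),\\ D_n&=C_n\cap\bigcap_{\max\{1,\,n-m_n+1\}\le i\le n}Q_i,\\ x_{n+1}&=P_{D_n}a_n,\\ Q_{n+1}&=\{u:\langle a_n-x_{n+1},u-x_{n+1}\rangle\le0\}.\end{aligned}$$

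> **Algorithm 5:** Restarted shrinking Tseng algorithm.
>
> **Initialization:** Choose $a_0$, $Q_1$ and $\beta_n$ as in Algorithm 4. Choose a set $\mathcal N\subset\mathbb N$ of restart times with $1\in\mathcal N$, and let $\ell(n)=\max\{k\in\mathcal N:k\le n\}$.
>
> **Iterative step:** Proceed as in Algorithm 4, with
>
> $$D_n=Q_{\ell(n)}\cap\bigcap_{i=\ell(n)}^nC_i.$$

Summarizing discarded constraints by one half-space is the aggregation idea of [2,20].

For $m_n=1$, the projection is explicit. It is the nearest point of $D_n$ among at most four candidates: $a_n$, its projections onto the two bounding hyperplanes, and its projection onto their intersection. The last requires a $2\times2$ linear system.

For $n>s$, put

$$\Delta_n=\sum_{i=0}^s\|x_{n+1-i}-x_{n-i}\|^2.$$

**Lemma 5.** *Assume (A1)–(A4). Both algorithms are well defined, and the following hold.*

*(i) $\Omega\subset D_n\subset C_n\cap Q_n$, $D_n\subset Q_{n+1}$, and $x_{n+1}=P_{Q_{n+1}}a_n$.*

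*(ii) The vector $v_n=(w_n-z_n)/\gamma_n$ belongs to $(F+G)y_n$. There is a constant $K$ such that, for all large $n$,*

$$\|y_n-x_{n+1}\|^2+\|v_n\|^2\le K(\Delta_n+\varepsilon_n).$$

**Proof.** The step sizes are nonincreasing and at least $\min\{\gamma_1,\mu/L\}$. Hence $\mu_n\to\mu$. The step-size rule gives $\|z_n-y_n\|\le\mu_n\|w_n-y_n\|$, and the definition of $y_n$ gives $v_n\in(F+G)y_n$.

For every $u\in H$,

$$\|z_n-u\|^2=\|w_n-u\|^2-\|w_n-y_n\|^2+\|z_n-y_n\|^2-2\gamma_n\langle v_n,y_n-u\rangle.$$

If $u\in\Omega$, the last inner product is nonnegative. Thus $C_n$, which is a half-space or all of $H$, contains $\Omega$. Lemma 3 gives $D_n\subset Q_{n+1}$ and $x_{n+1}=P_{Q_{n+1}}a_n$, so $\Omega\subset D_n$ follows by induction. The inclusion $D_n\subset Q_n$ is part of the definition, except in Algorithm 5 at times $n\notin\mathcal N$. At those times, $D_n\subset D_{n-1}\subset Q_n$.

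Since $x_{n+1}\in C_n$,

$$(1-\mu_n^2)\|w_n-y_n\|^2\le\|w_n-x_{n+1}\|^2+\varepsilon_n.$$

The inertial coefficients are bounded, so $\|w_n-x_{n+1}\|^2$ is at most a constant times $\Delta_n$. Together with $\|v_n\|\le(1+\mu_n)\|w_n-y_n\|/\gamma_n$, this proves (ii). $\square$

## 4. Main Results

**Theorem 1.** *Assume (A1)–(A4) and one of the following conditions:*

*(B1) $\beta_n\to0$ and $\sum_n\beta_n=\infty$, with arbitrary $m_n\ge1$;*

*(B2) $\inf_n\beta_n>0$ and $m_n\to\infty$.*

*Then the sequence $\{x_n\}$ generated by Algorithm 4 converges strongly to $x^*$.*

**Proof.** The proof has six steps. Steps 1–5 use the sets $D_n$ only through Lemma 5, so they also apply to Algorithm 5.

After a translation we may assume $x^*=0$. Put $b=f(0)$ and $e_n=\|a_n-b\|$. Since $P_\Omega b=0$, we have $\langle b,u\rangle\le0$ for all $u\in\Omega$.

*Step 1. Basic estimates.*

Since $0\in Q_{n+1}$,

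$$\|x_{n+1}\|^2\le\langle a_n,x_{n+1}\rangle\le e_n\|x_{n+1}\|+\langle b,x_{n+1}\rangle. \tag{3}$$

It follows that $\|x_{n+1}\|\le e_n+\|b\|$ and

$$\|x_{n+1}\|\le e_n+\sqrt{\langle b,x_{n+1}\rangle_+}\,. \tag{4}$$

The recursion for the anchor gives

$$e_{n+1}\le(1-\beta_{n+1})e_n+\beta_{n+1}\,\omega(\|x_{n+1}\|). \tag{5}$$

Choose $E\ge e_1$ with $\kappa(E)\ge\|b\|$. Then $\omega(E+\|b\|)\le E$, so (5) gives $e_n\le E$ by induction. Hence some $R>0$ bounds $\|x_n\|$, $\|a_n\|$ and $\|f(x_n)\|$ for all $n\ge1$.

Next, for every $\eta>0$ there are $\delta>0$ and $n_0$ such that

$$n\ge n_0\ \text{ and }\ \Delta_n\le\delta\quad\Longrightarrow\quad\langle b,x_{n+1}\rangle\le\eta. \tag{6}$$

Otherwise there is a subsequence along which $\Delta_n\to0$, $\langle b,x_{n+1}\rangle>\eta$ and $x_{n+1}\rightharpoonup q$. Lemmas 5(ii) and 4(i) give $q\in\Omega$, contradicting $\langle b,q\rangle\ge\eta$.

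*Step 2. If $\sum_n\beta_n=\infty$ and $\limsup_n(\|x_{n+1}\|-e_n)\le0$, then $e_n\to0$ and $x_n\to0$.*

Fix $t>0$. For large $n$ we have $\|x_{n+1}\|\le e_n+\kappa(t)/2$. By (5) and Lemma 2,

$$e_{n+1}\le(1-\beta_{n+1})e_n+\beta_{n+1}\big(\omega(e_n)+\kappa(t)/2\big).$$

If $e_n\ge t$, this gives $e_{n+1}\le e_n-\beta_{n+1}\kappa(t)/2$. If $e_n\le t$, it gives $e_{n+1}\le t$. Since $\sum_n\beta_n=\infty$, the sequence $e_n$ eventually enters $[0,t]$ and stays there. Thus $e_n\to0$, and then $x_n\to0$.

*Step 3. Convergence under (B1).*

Define

$$\Gamma_n=\|a_n\|^2-\|a_n-x_{n+1}\|^2=2\langle a_n,x_{n+1}\rangle-\|x_{n+1}\|^2.$$

By (3), $\|x_{n+1}\|^2\le\Gamma_n\le R^2$. For $n\ge2$ we have $x_{n+1}\in Q_n$ and $x_n=P_{Q_n}a_{n-1}$, so

$$\|a_{n-1}-x_{n+1}\|^2\ge\|a_{n-1}-x_n\|^2+\|x_{n+1}-x_n\|^2.$$

Also,

$$\Gamma_n=\|a_{n-1}\|^2-\|a_{n-1}-x_{n+1}\|^2+2\langle a_n-a_{n-1},x_{n+1}\rangle.$$

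Therefore, for arbitrary weights,

$$\Gamma_n+\|x_{n+1}-x_n\|^2\le\Gamma_{n-1}+2R\beta_n\|f(x_n)-a_{n-1}\|\le\Gamma_{n-1}+4R^2\beta_n. \tag{7}$$

Now assume (B1). Fix $\eta>0$, take $\delta$ from (6), and fix an integer $M\ge(s+1)(R^2+1)/\delta$. Summing (7) over $M+s$ consecutive indices and using $\beta_n\to0$, we obtain, for large $n$,

$$\sum_{k=n-M+1}^n\Delta_k\le(s+1)(R^2+1).$$

Hence some $k=k(n)\in(n-M,n]$ satisfies $\Delta_k\le\delta$. By (6),

$$\Gamma_k\le2e_k\|x_{k+1}\|-\|x_{k+1}\|^2+2\eta\le e_k^2+2\eta.$$

Since $M$ is fixed and $\beta_n\to0$, we have $e_k-e_n\to0$, and (7) gives $\Gamma_n\le\Gamma_k+o(1)$. Thus

$$\|x_{n+1}\|^2\le\Gamma_n\le e_n^2+2\eta+o(1).$$

As $\eta$ is arbitrary, Step 2 yields $x_n\to0$.

In the remaining steps we assume $\beta_*:=\inf_n\beta_n>0$. Call a finite interval $J$ of positive integers *nested* if $x_{j+1}\in Q_{i+1}$ for all $i\le j$ in $J$.

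*Step 4. For every $r>0$ and $M\in\mathbb N$ there is $N$ with the following property. Every nested interval with at least $N$ elements contains an interval $J$ of $M$ elements such that $\{x_{j+1}:j\in J\}$ lies in a closed ball of radius $r$.*

We use a repeated pigeonhole argument of the kind used for metastability bounds; compare [21]. Let $\mathcal R$ be the set of $r>0$ for which the assertion holds for all $M$. This set is upward closed and contains $R$. We show that

$$r\in\mathcal R,\ \eta>0\quad\Longrightarrow\quad\omega(r)+2\eta\in\mathcal R. \tag{8}$$

Suppose that $J$ is nested, has first element $j_0$, and satisfies $\|x_{j+1}-c\|\le r$ for all $j\in J$. Then $\|f(x_{j+1})-f(c)\|\le\omega(r)$ on $J$, and $\|f(c)\|\le R+r$. By the anchor recursion, the quantity $(\|a_j-f(c)\|-\omega(r))_+$ is multiplied by at most $1-\beta_*$ at each step. Hence

$$\|a_j-f(c)\|\le\omega(r)+(2R+r)(1-\beta_*)^{j-j_0}\qquad(j\in J). \tag{9}$$

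Choose $M_0\ge1$ with $(2R+r)(1-\beta_*)^{M_0}\le\eta$, and put $M_1=\lceil(R+r)^2/\eta^2\rceil$. Because $r\in\mathcal R$, every sufficiently long nested interval contains such a $J$ with $M_0+M_1M$ elements.

For $j\in J$, set $E_j=\bigcap_{i=j_0}^jQ_{i+1}$. These sets decrease and contain $0$. Since $x_{j+1}\in E_j\subset Q_{j+1}$, Lemma 5(i) gives $x_{j+1}=P_{E_j}a_j$.

Put $c_j=P_{E_j}f(c)$ and $d_j=\|f(c)-c_j\|$. The numbers $d_j$ are nondecreasing and at most $R+r$. By Lemma 3,

$$\|c_j-c_i\|^2\le d_j^2-d_i^2\qquad(i\le j).$$

Discard the first $M_0$ elements of $J$, and divide the rest into $M_1$ consecutive groups of $M$ elements. In at least one group, $d_j^2$ increases by at most $\eta^2$. Let $i$ be the first element of that group. For every $j$ in the group, (9) gives

$$\|x_{j+1}-c_i\|\le\|a_j-f(c)\|+\|c_j-c_i\|\le\omega(r)+2\eta.$$

This proves (8). By continuity of $\omega$, the number $r_0=\inf\mathcal R$ satisfies $r_0\le\omega(r_0)$. Lemma 2 forces $r_0=0$.

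*Step 5. Put $\theta_n=\|x_{n+1}\|+e_n$. For every $\epsilon>0$, the following hold.*

*(a) There are $N$ and $n_1$ such that every nested interval in $[n_1,\infty)$ with at least $N$ elements contains an index $k$ with $\theta_k\le\epsilon$.*

*(b) There is $\epsilon'>0$ such that, if $\theta_k\le\epsilon'$ and $x_{j+1}\in Q_{k+1}$ for all $k\le j\le n$, then $\theta_n\le\epsilon$.*

Let $t=\epsilon/3$.

For (a), apply (6) with $\eta=\kappa(t)^2/4$. Choose $r>0$ with $3r<\kappa(t)/2$ and $4(s+1)r^2\le\delta$. Choose $M\ge s+2$ with $(2R+r)(1-\beta_*)^{M-1}\le r$.

Step 4 provides an interval $J$ and a center $c$. Let $k$ be the last element of $J$. Then $\Delta_k\le\delta$, and (9) gives $\|a_k-f(x_{k+1})\|\le3r$. If $J$ lies in $[n_0,\infty)$, then (4) and (6) give

$$\|x_{k+1}\|\le e_k+\kappa(t)/2,\qquad e_k\le\omega(\|x_{k+1}\|)+3r.$$

Thus $\kappa(\|x_{k+1}\|)<\kappa(t)$. Consequently $\|x_{k+1}\|<t$ and $e_k\le2t$, which proves (a).

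For (b), put $\epsilon'=\min\{t,\kappa(t)^2/(2R)\}$. If $u\in Q_{k+1}$ and $\|u\|\le R$, then

$$\langle b,u\rangle\le\langle b-a_k+x_{k+1},u\rangle+\langle a_k-x_{k+1},x_{k+1}\rangle\le2R\theta_k\le\kappa(t)^2.$$

By (4), $\|x_{j+1}\|\le e_j+\kappa(t)$ for $k\le j\le n$. Since $e_k\le t$ and $\omega(t+\kappa(t))\le t$, induction in (5) gives $e_j\le t$ for these $j$. Hence $\theta_n\le2t+\kappa(t)\le\epsilon$.

*Step 6. Convergence under (B2).*

Fix $\epsilon>0$. Take $\epsilon'$ from Step 5(b), and take $N$ from Step 5(a) applied to $\epsilon'$. In Algorithm 4, $x_{j+1}\in Q_{i+1}$ whenever $0\le j-i\le m_j$. Since $m_j\to\infty$, the interval $[n-N,n]$ is nested for all large $n$. It contains an index $k$ with $\theta_k\le\epsilon'$, and Step 5(b) gives $\theta_n\le\epsilon$. Therefore $x_n\to0$. $\square$

**Theorem 2.** *Assume (A1)–(A4) and one of the following conditions:*

*(B1) $\beta_n\to0$ and $\sum_n\beta_n=\infty$, with arbitrary $\mathcal N$;*

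*(B2′) $\inf_n\beta_n>0$, and either $\mathcal N$ is finite or the gaps between its consecutive elements tend to infinity.*

*Then the sequence $\{x_n\}$ generated by Algorithm 5 converges strongly to $x^*$.*

**Proof.** Under (B1), Step 3 above applies. Assume (B2′), and call a maximal interval on which $\ell(n)$ is constant a *block*. For $i\le j$ in one block, $x_{j+1}\in D_j\subset D_i\subset Q_{i+1}$. Thus every finite interval within a block is nested. If $\mathcal N$ is finite, the argument of Step 6 finishes the proof.

Suppose that $\mathcal N$ is infinite, and fix $\epsilon>0$. Let $\epsilon'$ correspond to $\epsilon$ in Step 5(b), and let $\epsilon''$ correspond to $\epsilon'$. By Step 5(a), every sufficiently late block contains an index $k$ with $\theta_k\le\epsilon''$. By Step 5(b), its last index $l$ satisfies $\theta_l\le\epsilon'$. The half-space $Q_{l+1}$ is retained throughout the next block, so $\theta_n\le\epsilon$ on that whole block. Hence $\theta_n\to0$. $\square$

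**Remark 1.** *With $\beta_n=1$, the choices $m_n=n$ and $\mathcal N=\{1\}$ recover Theorems 1 and 2 of [14]. The same hybrid iteration now converges with, for example, $m_n=\lceil\log\log(n+2)\rceil$.*

We next show that one cannot bound the memory and keep the weights away from zero. The example is a rotating orbit interpolated by admissible operators. Cycles on roots of unity were used for the heavy-ball method in [22].

**Theorem 3.** *Let $H$ be infinite-dimensional, let $\rho,\mu\in(0,1)$ and $\gamma_1>0$, and prescribe sequences with $\beta_*=\inf_n\beta_n>0$ and $m=\sup_nm_n<\infty$. Take $F=0$, $\alpha_{i,n}=0$ and $\varepsilon_n=0$.*

*There are a maximal monotone mapping $G$ with a zero, a $\rho$-contraction $f$, and a starting point $x_1$ for which the sequence generated by Algorithm 4 does not converge weakly.*

*If $\beta_n$ is constant, there is also such an example in a finite-dimensional space whose dimension depends only on $\rho$, $\beta_*$ and $m$. Its orbit is eventually periodic.*

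**Proof.** With these parameters, $\gamma_n=\gamma_1$, $w_n=x_n$ and $z_n=y_n=(I+\gamma_1G)^{-1}x_n$. Put $\vartheta=1-\mu^2/2$. The cut is

$$C_n=\{u:\langle y_n-x_n,u-x_n\rangle\ge\vartheta\|y_n-x_n\|^2\}. \tag{10}$$

We first prescribe an orbit, and then construct $G$ and $f$.

*Step 1. The orbit.*

Put $\sigma=\rho/2$ and $\psi(t)=\sigma\sin t+\cos t-1$. The function $\psi$ is strictly increasing on $[0,\arctan\sigma]$, and $\psi(t)/t\to\sigma$ as $t\to0$. Choose $N$ so large that $\phi=2\pi/N$ and $\delta=\sqrt{\psi(\phi)}$ satisfy

$$m\phi<\arctan\sigma,\qquad 2\phi/\beta_*\le\delta\le1. \tag{11}$$

In particular, $N>m$. Put $\zeta=e^{\mathrm i\phi}$ and $\lambda=\cos\phi\in(0,1)$.

Identify a real two-dimensional subspace of $H$ with $\mathbb C$. Choose orthonormal vectors $d,u_2,u_3,\dots$ orthogonal to it. In the finite-dimensional case, take only $d,u_2,\dots,u_{N+2}$ orthonormal, and set $u_{n+N}=u_n$ for $n\ge3$. This requires dimension $N+4$.

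For a number $\Lambda>0$ to be fixed below, and for $n\ge2$, define

$$x_n=\zeta^n+\delta u_n,\qquad a_{n-1}=-\mathrm i\sigma\zeta^n-\Lambda d,$$

$$\nu_n=x_n-a_{n-1}=(1+\mathrm i\sigma)\zeta^n+\delta u_n+\Lambda d.$$

The corresponding stored half-space is $Q_n=\{u:\langle\nu_n,u-x_n\rangle\ge0\}$. For $1\le j\le m$,

$$\langle\nu_n,x_{n+j}-x_n\rangle=\psi(j\phi)-\psi(\phi)\ge0, \tag{12}$$

with equality for $j=1$.

*Step 2. The cuts for $n\ge2$.*

Set

$$g_n=\nu_{n+1}-\lambda\nu_n=(\mathrm i-\sigma)(\sin\phi)\zeta^n+\delta(u_{n+1}-\lambda u_n)+(1-\lambda)\Lambda d.$$

Its norm does not depend on $n$. By (12),

$$\langle g_n,x_{n+1}-x_n\rangle=\langle\nu_{n+1},x_{n+1}-x_n\rangle=1-\cos\phi+\sigma\sin\phi+\delta^2=2\sigma\sin\phi.$$

Define

$$\tau=\frac{2\sigma\sin\phi}{\vartheta\|g_n\|^2},\qquad y_n=x_n+\tau g_n.$$

Then (10) becomes $C_n=\{u:\langle g_n,u-x_{n+1}\rangle\ge0\}$.

By (12), $x_{n+1}\in D_n$. For every $u\in D_n$,

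$$\langle x_{n+1}-a_n,u-x_{n+1}\rangle=\langle g_n,u-x_{n+1}\rangle+\lambda\langle\nu_n,u-x_n\rangle\ge0.$$

Thus $x_{n+1}=P_{D_n}a_n$.

We check that the pairs $(y_n,-\tau g_n)$, $n\ge2$, form a monotone set. If $u_n=u_k$, the two pairs coincide. Otherwise $u_n\perp u_k$, and

$$\begin{aligned}
-\langle g_n-g_k,x_n-x_k\rangle
&=\sigma\sin\phi\,|\zeta^n-\zeta^k|^2+\delta^2\big(2\lambda+\langle u_{n+1},u_k\rangle+\langle u_{k+1},u_n\rangle\big)\\
&\ge2\lambda\delta^2.
\end{aligned}$$

We have $\|g_n-g_k\|\le8$, while $\tau\to0$ as $\Lambda\to\infty$. Fix $\Lambda$ so that $64\tau\le2\lambda\delta^2$. Then $-\tau\langle g_n-g_k,y_n-y_k\rangle\ge0$, as required.

*Step 3. A solution and the first step.*

Put $p=td$, with $t\ge3$ so large that

$$\langle\nu_2,p-x_2\rangle>0,\qquad\langle g_n,p-y_n\rangle\ge1\quad(n\ge2). \tag{13}$$

This is possible because $\{g_n\}$ and $\{y_n\}$ are bounded and $\langle g_n,d\rangle=(1-\lambda)\Lambda>0$. For small $\tau_1\in(0,1/\Lambda]$, define

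$$\xi=\frac{\langle\nu_2,p-x_2\rangle-(1-\vartheta)\tau_1\|\nu_2\|^2}{\delta}>0,\qquad y_1=p-\xi u_2,\qquad x_1=y_1-\tau_1\nu_2.$$

Then $\langle\nu_2,x_2-x_1\rangle=\vartheta\tau_1\|\nu_2\|^2$. By (10), $D_1=C_1=Q_2$, so $x_2=P_{D_1}a_1$.

Consider the set

$$\mathcal M=\{(y_n,x_n-y_n):n\ge1\}\cup\{(p,0)\}.$$

The pair $(p,0)$ is monotonically related to the pairs with $n\ge2$ by (13). It is also related to the first pair, since $\langle-\tau_1\nu_2,y_1-p\rangle=\tau_1\xi\delta>0$.

For $n\ge2$ we have $\langle g_n,u_2\rangle\le0$, and therefore

$$\langle\tau g_n-\tau_1\nu_2,y_1-y_n\rangle\ge\tau-\tau_1\|\nu_2\|\,\|y_1-y_n\|.$$

The norms on the right stay bounded, uniformly in $n$, as $\tau_1\to0$. Fix $\tau_1$ so that this expression is nonnegative for all $n\ge2$. Then $\mathcal M$ is monotone.

By Lemma 4(ii), there is a maximal monotone $G$ such that the graph of $\gamma_1G$ contains $\mathcal M$. It satisfies $0\in Gp$ and $(I+\gamma_1G)^{-1}x_n=y_n$ for all $n\ge1$.

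*Step 4. The contraction.*

Define $f(x_1)=a_1$ and

$$f(x_n)=a_{n-1}+\frac{a_n-a_{n-1}}{\beta_n}\qquad(n\ge2).$$

In the periodic case these values are consistent, because $\beta_n$ is constant. By (11), $\|f(x_n)-a_{n-1}\|\le\sigma\phi/\beta_*\le\sigma\delta/2$.

If $n,k\ge2$ and $x_n\ne x_k$, then $\|x_n-x_k\|\ge\sqrt2\,\delta$. Hence

$$\|f(x_n)-f(x_k)\|\le\sigma|\zeta^n-\zeta^k|+\sigma\delta\le\rho\|x_n-x_k\|.$$

For $n\ge2$ we also have $\|f(x_1)-f(x_n)\|\le3\sigma\le2\rho$ and $\|x_1-x_n\|\ge t-\tau_1\Lambda\ge2$. By Lemma 4(iii), $f$ extends to a $\rho$-contraction on $H$.

By induction, Algorithm 4 generates exactly the prescribed $a_n$, $y_n$ and $x_n$. The component of $x_n$ in $\mathbb C$ is $\zeta^n$, which does not converge. $\square$

In particular, replacing the anchor $x_0$ by $f(x_n)$ in Algorithm 2, with the corresponding change of $Q_n$, can destroy convergence however small the positive contraction constant is.

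**Corollary 1.** *Let $H$ be infinite-dimensional. Prescribe a nonincreasing sequence $\beta_n\in(0,1]$ and a nondecreasing sequence of integers $m_n\ge1$. Algorithm 4 converges strongly to $x^*$ for all data satisfying (A1)–(A4), and all admissible choices of the other parameters, if and only if*

$$\sum_{n=1}^\infty\beta_n=\infty\qquad\text{and}\qquad\frac{\beta_n}{m_n}\to0.$$

**Proof.** If both conditions hold, monotonicity of the sequences gives (B1) or (B2), and Theorem 1 applies.

If $\beta_n/m_n\not\to0$, then $\inf_n\beta_n>0$ and $\sup_nm_n<\infty$, so Theorem 3 applies.

If $\sum_n\beta_n<\infty$, take $F=G=0$, $f(x)=x/2$ and $x_1\neq0$. Then $D_n=H$, $x_{n+1}=a_n$, and $a_n=(1-\beta_n/2)a_{n-1}$ for $n\ge2$. This sequence does not tend to $x^*=0$. $\square$

The proofs of Theorems 1 and 2 concern a single run, so the weights may depend on the iterates. The following rule reduces them according to the accumulated squared movement, in the spirit of adaptive gradient methods [23].

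**Theorem 4.** *Assume (A1)–(A4). Run Algorithm 4 with $m_n=1$ and*

$$\beta_n=\max\{1/n,\exp(-S_{n-1})\},\qquad S_n=\sum_{j=1}^n\|x_{j+1}-x_j\|^2,\qquad S_0=0. \tag{14}$$

*Then the following hold.*

*(i) $x_n\to x^*$ strongly.*

*(ii) If $\varepsilon_n=O(1/n)$, the residuals $v_k\in(F+G)y_k$ satisfy $\min_{k\le n}\|v_k\|^2=O((\log n)/n)$.*

*(iii) If $f$ is a $\rho$-contraction whose fixed point belongs to $\Omega$, then $\inf_n\beta_n>0$ and $x_n\to x^*$ R-linearly.*

**Proof.** We keep the notation of the proof of Theorem 1, with $x^*=0$. The weights satisfy $\sum_n\beta_n=\infty$.

(i) If $S_n\to\infty$, then (B1) holds. Otherwise $\Delta_n\to0$, and (4), (6) and Step 2 give $x_n\to0$.

(ii) For $n\ge2$, let $k\le n$ be the largest index with $S_{k-1}\le\log n$. For $k<j\le n$ we have $\beta_j=1/j$. Summing (7) over these $j$ gives

$$S_n\le S_{k-1}+\|x_{k+1}-x_k\|^2+R^2+4R^2\log n\le5R^2+(1+4R^2)\log n.$$

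Lemma 5(ii) now yields $\sum_{j\le n}\|v_j\|^2=O(\log n)$.

(iii) Here $b=0$. By (4) and (5),

$$\|x_{n+1}\|\le e_n,\qquad e_{n+1}\le\big(1-(1-\rho)\beta_{n+1}\big)e_n. \tag{15}$$

It follows that $\sum_{n\ge2}\beta_ne_{n-1}<\infty$. Since $\|f(x_n)-a_{n-1}\|\le2e_{n-1}$ for $n\ge2$, the first inequality in (7) shows that $S_\infty=\lim_nS_n$ is finite. Therefore $\beta_n\ge\exp(-S_\infty)>0$, and (15) gives linear convergence. $\square$

**Remark 2.** *Theorems 1, 2 and 4(i) use the cuts only through (6) and the fact that $C_n$ is a closed convex set containing $\Omega$. They therefore also hold for the fixed point set $\Omega\ne\emptyset$ of a nonexpansive mapping $U:H\to H$, with the cuts $C_n=\{u:\|Ux_n-u\|\le\|x_n-u\|\}$. Indeed, $\|Ux_n-x_n\|\le2\|x_{n+1}-x_n\|$, and (6) follows from the demiclosedness of $I-U$ [18].*

## 5. Applications

Let $g:H\to\mathbb R$ be convex with Lipschitz gradient, and let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Assume that

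$$\Psi=\operatorname*{arg\,min}_{x\in H}\big(g(x)+h(x)\big)\ne\emptyset.$$

With $F=\nabla g$ and $G=\partial h$, we have $\Omega=\Psi$ and $(I+\gamma G)^{-1}=\operatorname{prox}_{\gamma h}$ [18]. Thus Theorems 1, 2 and 4 apply. They give, in particular, a method for selecting a minimizer through a variational inequality.

**Theorem 5.** *Let $B:H\to H$ be $\sigma$-strongly monotone and $L_B$-Lipschitz continuous, and let $0<\eta<2\sigma/L_B^2$. Run Algorithm 4 with*

$$F=\nabla g,\qquad G=\partial h,\qquad f=I-\eta B,\qquad m_n=1,$$

*and the weights (14). Then $x_n$ converges strongly to the unique $x^*\in\Psi$ satisfying*

$$\langle Bx^*,u-x^*\rangle\ge0\qquad(u\in\Psi).$$

*If $B=\nabla\varphi$, then $x^*$ minimizes $\varphi$ over $\Psi$.*

**Proof.** We have

$$\|f(x)-f(y)\|^2\le(1-2\eta\sigma+\eta^2L_B^2)\|x-y\|^2,$$

so $f$ is a contraction. By Lemma 3, the fixed point of $P_\Psi f$ is the unique solution of the stated inequality. Theorem 4(i) gives convergence. When $B=\nabla\varphi$, the function $\varphi$ is convex and the inequality is its optimality condition on $\Psi$. $\square$

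Each iteration uses two gradients of $g$, one proximal step, one evaluation of $B$, and a projection onto two half-spaces. Storage and work per iteration are independent of $n$.

## 6. Conclusions

Under the assumptions of [14], we have strengthened its convergence theorems in three ways.

(i) The $n$ constraints at step $n$ can be replaced by a number that grows arbitrarily slowly, with no change to the anchor $f(x_n)$.

(ii) Two half-spaces suffice once the anchor is suitably averaged. The weights can be chosen without knowing $L$ or the contraction modulus of $f$.

(iii) For the hybrid algorithm with nonincreasing weights and nondecreasing memory, the conditions $\sum_n\beta_n=\infty$ and $\beta_n/m_n\to0$ are necessary and sufficient in infinite dimension.

We have not classified all nonmonotone parameter sequences, nor proved that condition (B2′) is necessary for the restarted shrinking method. The residual estimate in Theorem 4 is slower than the accelerated rate available for anchored extragradient methods with a fixed anchor [24], and we make no optimality claim for it.
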